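\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hY}{\hat{Y}}
\DeclareMathOperator{\supp}{supp}

\title{Interleaving in Gray-Labeled TE-QKD Channels:
The Infinite-Diversity Exponent of Reed--Muller Codes Is $\log_2 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far interleaving can raise the diversity of
Reed--Muller codes in time-entanglement quantum key distribution (TE-QKD), for
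syndrome-based reconciliation with Gaussian jitter and Gray-labeled bins.
Al-Qahtani, Li, and Boutros showed that a code of minimum distance $d$ spread
over $L<d$ photons has infinite diversity under soft-decision decoding. They
proposed to permute the positions of Reed--Muller codes in order to go further.
We prove that the limit of this method is $L=d^{\log_2 3+o(1)}$. More precisely,
there are absolute constants $c,C>0$ such that, with at least two bits per
photon, some interleaver gives infinite diversity if
$L\le c\,d^{\log_2 3}/\sqrt{\log_2 d}$, and none does if
$L\ge C\,d^{\log_2 3}\sqrt{\log_2 d}$. With at least four bits per photon and
the reflected Gray code, the same exponent is attained from hard decisions. We
also find the exact exponent of the best finite diversity above the threshold.
The analysis rests on an exact diversity formula for binary linear codes, which
corrects the maximal finite diversity (MFD) criterion of the earlier work. For
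self-dual Reed--Muller codes of length $n$, infinite diversity takes
$n^{0.2075\ldots+o(1)}$ bits per photon with Gray labels, whereas $\cO(\log n)$
bits suffice with photon-dependent labels that need not be Gray. The
constructions are probabilistic, and decoding complexity is not restricted.
\end{abstract}

%%--------------------------------------------------------------
\section{Introduction}
In time-entanglement quantum key distribution (TE-QKD), Alice and Bob draw their
raw keys from the arrival times of entangled photons. A frame is cut into $2^m$
bins, and the label of the occupied bin supplies $m$ bits. Detector jitter makes
the two raw keys differ, so Alice publishes the syndrome of her word under a
linear code and Bob decodes. Boutros and Soljanin~\cite{BS} analyzed this
channel. Without coding, its error probability decays only as $\gamma^{-1/2}$ in
the signal-to-noise ratio (SNR) $\gamma$.

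Al-Qahtani, Li, and Boutros~\cite{ALB} discovered that a code of finite length
can make the decay exponential, which they call infinite diversity. Let a binary
code of length $n=mL$ and minimum distance $d$ be carried by $L$ photons. They
proved that bounded-distance decoding has infinite diversity exactly when
$L\le\lfloor(d-1)/2\rfloor$, and that $L<d$ is sufficient for soft-decision
decoding. A small $L$ is costly, since a frame has $2^{n/L}$ bins. To reach
larger values of $L$, they introduced the maximal finite diversity (MFD)
criterion and used it to select permutations of two Reed--Muller (RM) codes
\cite[Sec.~VI-D]{ALB}. This raises the question studied here. Over how many
photons can an RM code be spread, with the best interleaver, before its
diversity becomes finite?

The question turns out to be combinatorial. The positions must be split into $L$
equal blocks so that every non-zero codeword has two ones in a common block.
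Without the equal-size requirement, such splittings are known as reductions to
partition matroids~\cite{BSY} or rainbow circuit-free colorings~\cite{BSc}. The
closest results that we know concern the matroid of all non-zero binary vectors,
that is, the Hamming code. Abdolazimi, Karlin, Klein, and Oveis
Gharan~\cite{AKKO} showed that some block must hold an eighth of the positions.
Leichter, Moseley, and Pruhs~\cite{LMP} ruled out more general decompositions by
counting the flats that contain two points of one block. Our converse develops
this counting idea: we let a flat contain many such pairs and then cancel them
by linear algebra. Our construction needs a bound on the number of light RM
codewords. For this we use the method of Kaufman, Lovett, and Porat~\cite{KLP},
as refined in~\cite{ASW,SS}. The point of the present work is that these two
unrelated arguments meet, at every codeword weight, up to a factor
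$\cO(\log d)$ in $L$ and a constant factor in the weight.

\paragraph*{Our Main Contributions}
Bins are Gray labeled unless stated otherwise.
\begin{itemize}
\item We find the soft-decision diversity of every binary linear code. It is
half the least weight of a non-zero codeword with at most one non-zero bit per
photon, and it is infinite if there is no such word. As a consequence, MFD
deficiency does not imply infinite diversity. See
Theorem~\ref{thm_criterion}.
\item The main result is Theorem~\ref{thm_soft}. For RM codes of any order and
$m\ge2$, some interleaver gives infinite diversity if
$L\le c\,d^{\log_23}/\sqrt{\log_2 d}$, and none does if
$L\ge C\,d^{\log_23}\sqrt{\log_2 d}$. The exponent $1$ in the condition $L<d$
can thus be raised to $\log_23\approx1.585$, and no further.
\item For $m\ge2$ and $L=d^{\lambda+o(1)}$ with $\log_23<\lambda\le2$, the best
diversity is $d^{\tau(\lambda)+o(1)}$ for an explicit function $\tau$. This
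exponent tends to $4/3$ as $\lambda$ decreases to the threshold. See
Corollary~\ref{cor_curve}.
\item For $m\ge4$ and the reflected Gray code, a hard-decision decoder reaches
the same threshold exponent $\log_23$. See Theorem~\ref{thm_hard}.
\item Section~\ref{sec_examples} shows that Gray labels are responsible for the
large frames required by self-dual RM codes. It also corrects two examples
of~\cite{ALB}: RM$(2,4)$ at $m=4$ and the Golay code at $m=3$.
\end{itemize}

\paragraph*{Paper Organization}
The model is recalled in Section~\ref{sec_model}, and the diversity formula is
proved in Section~\ref{sec_rainbow}. Section~\ref{sec_RM} contains the converse
and the constructions for RM codes. Examples follow in
Section~\ref{sec_examples} and conclusions in Section~\ref{sec_conclusion}. Two
routine estimates are proved in the appendices.

%%--------------------------------------------------------------
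\section{Channel Model and Notations\label{sec_model}}
We use the model of~\cite{BS,ALB}, including the effect of the frame borders. A
frame has $N=2^m$ bins $[i,i+1[$, indexed by $i\in\Z_N=\{0,\ldots,N-1\}$. Alice
and Bob observe
\[
X=U+Z_1,\qquad Y=U+Z_2,
\]
where $U$ is uniform on $[0,N[$, the jitters $Z_1,Z_2$ are
$\mathcal N(0,\sigma^2)$, and the three variables are independent. All
probabilities are conditioned on $X,Y\in[0,N[$. The bin numbers are
$\hX=\lfloor X\rfloor$ and $\hY=\lfloor Y\rfloor$, and the SNR is
$\gamma=1/\sigma^2$. One word uses $L$ independent photon pairs.

A \emph{Gray labeling} is a bijection $G:\Z_N\to\F_2^m$ such that $G(i)$ and
$G(i+1)$ differ in one bit for $0\le i<N-1$. Different photons may use different
Gray labelings. Let $\cC$ be a binary linear code of length $n=mL$ and rate
$R_c$. An \emph{interleaver} assigns the $n$ label bits bijectively to the $n$
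code positions. The $m$ positions assigned to photon $\ell$ form its
\emph{block} $B_\ell$.

Alice assembles a word from the labels of her bins and publishes its syndrome.
Under soft-decision decoding, Bob computes the maximum \emph{a posteriori} (MAP)
estimate of $(\hX_1,\ldots,\hX_L)$ from the syndrome and $(Y_1,\ldots,Y_L)$. A
hard-decision decoder is any function of the syndrome and
$(\hY_1,\ldots,\hY_L)$. Let $P_{ew}$ be the word error probability, averaged
over the source. The \emph{diversity order} is
\[
D=-\lim_{\gamma\to\infty}\frac{\log P_{ew}}{\log\gamma}.
\]
The code and the frame are fixed in this limit, and constants implied in
estimates as $\gamma\to\infty$ may depend on them.

%%--------------------------------------------------------------
\section{From Neighboring Labels to Rainbow Codewords\label{sec_rainbow}}
As in zero-error source coding with side information~\cite{Wit}, we must
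identify the pairs of source words that Bob can confuse. We begin with one
photon. Let $p_i(y)$ be the joint density of $\hX=i$ and $Y=y$, and put
\[
\alpha_{ij}=\int_0^N\min(p_i(y),p_j(y))\,dy,\qquad
\beta_{ij}=\int_0^N\sqrt{p_i(y)p_j(y)}\,dy.
\]
The following lemma is proved in Appendix~\ref{app_overlap}.

\begin{lemma}\label{lem_overlap}
As $\gamma\to\infty$, both $\alpha_{ij}$ and $\beta_{ij}$ are $\Theta(1)$ if
$i=j$, are $\Theta(\gamma^{-1/2})$ if $|i-j|=1$, and are $\cO(e^{-\gamma/16})$
if $|i-j|\ge2$.
\end{lemma}

\begin{definition}[Rainbow Distance]
A binary word is rainbow if its support meets each block in at most one
position. The rainbow distance $\omega$ of an interleaved code is the least
weight of a non-zero rainbow codeword, with $\omega=\infty$ if there is none.
\end{definition}

\begin{theorem}\label{thm_criterion}
For every binary linear code, every interleaver, and all Gray labelings,
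soft-decision decoding has diversity $D=\omega/2$. More precisely,
$P_{ew}=\Theta(\gamma^{-\omega/2})$ if $\omega<\infty$, and
$P_{ew}=\cO(e^{-\gamma/16})$ if $\omega=\infty$.
\end{theorem}
\begin{IEEEproof}
Call two distinct bin vectors $x,x'\in\Z_N^L$ \emph{rivals} if they have the
same syndrome, that is, if their words differ by a codeword. Write
$p_x(y)=\prod_\ell p_{x_\ell}(y_\ell)$. The MAP decoder can output $x'$ in place
of $x$ only if they are rivals and $p_{x'}(y)\ge p_x(y)$. In that case
$p_x(y)\le\sqrt{p_x(y)p_{x'}(y)}$. On the other hand, for any two rivals and any
$y$, the decoder is wrong on at least one of them. Hence
$P_{ew}\ge\int\min(p_x,p_{x'})$. We obtain
\begin{equation}\label{eq_sandwich}
\max_{x,x'\text{ rivals}}\ \prod_{\ell=1}^L\alpha_{x_\ell x'_\ell}
\ \le\ P_{ew}\ \le
\sum_{x,x'\text{ rivals}}\ \prod_{\ell=1}^L\beta_{x_\ell x'_\ell}.
\end{equation}

If $|x_\ell-x'_\ell|\ge2$ for some $\ell$, the corresponding term on the right
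is $\cO(e^{-\gamma/16})$. Otherwise the words of $x$ and $x'$ differ by a
non-zero rainbow codeword, whose weight is the number of $\ell$ with
$x_\ell\ne x'_\ell$. This requires $\omega<\infty$, and the term is then
$\cO(\gamma^{-\omega/2})$. Both upper bounds follow.

Now let $f$ be a rainbow codeword of weight $\omega$. A labeling is onto
$\F_2^m$, so none of its bits is constant along the frame. Therefore, for each
label bit, there are two adjacent bins whose labels differ in exactly that bit.
In each block that meets $\supp f$, let $x_\ell,x'_\ell$ be two such bins for
the bit selected by $f$. In the other blocks take $x_\ell=x'_\ell$. These
vectors are rivals, and \eqref{eq_sandwich} gives
$P_{ew}=\Omega(\gamma^{-\omega/2})$.
\end{IEEEproof}

In~\cite{ALB}, a code is full MFD if some non-zero codeword consists only of
all-zero labels and of labels of bins adjacent to the all-zero bin. Otherwise it
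is MFD deficient. Such a codeword is rainbow, and clearly $\omega>L$ forces
$\omega=\infty$. Theorem~\ref{thm_criterion} therefore confirms that full MFD
implies finite diversity, and that $L<d$ implies infinite diversity.

However, the assertion of \cite[Thm.~2]{ALB} that MFD deficiency implies
infinite diversity does not hold. Its proof takes Alice's word to be zero, but
the bits flipped by a single-bin jump depend on the starting bin. For example,
use the labeling
\[
000,\ 100,\ 110,\ 010,\ 011,\ 111,\ 101,\ 001
\]
and the code $\{000\,000,\ 010\,010\}$. This code is MFD deficient. Yet the bin
vectors $(1,1)$ and $(2,2)$ are rivals, and $D=1$.

%%--------------------------------------------------------------
\section{The Best Interleaver for a Reed--Muller Code\label{sec_RM}}

\subsection{Reed--Muller Codes and Their Flats}
For $a\ge1$, let $\cR_a(s)$ be the space of functions $f:\F_2^s\to\F_2$ such
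that $\sum_v f(v)P(v)=0$ for every polynomial $P$ of degree less than $a$. It is
the zero code if $s<a$. If $s\ge a$, it is RM$(s-a,s)$, whose length, minimum
distance, and dimension are \cite[Ch.~13]{MS}
\[
n=2^s,\qquad d=2^a,\qquad k_a(s)=\sum_{i=a}^s\binom si .
\]
We set $k_a(s)=0$ for $s<a$. Note that $d^{\log_23}=3^a$, and that $n=mL$ makes
$m$ and $L$ powers of two.

For an affine map $\pi:\F_2^s\to\F_2^u$, define
$(\pi_*f)(z)=\sum_{v:\,\pi(v)=z}f(v)$. Composition with $\pi$ does not increase
the degree of a polynomial, so
\begin{equation}\label{eq_push}
f\in\cR_a(s)\quad\Longrightarrow\quad\pi_*f\in\cR_a(u).
\end{equation}
Applied to injective maps, this shows that every $u$-dimensional flat (affine
subspace) of $\F_2^s$ supports a subcode of $\cR_a(s)$ of dimension $k_a(u)$.

Both the converse and the construction are governed by the functions
\begin{equation}\label{eq_W}
\Lambda_a(u)=\frac{4^u}{k_a(u)},\qquad
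W_a(x)=\min\{2^u:\ u\ge a,\ \Lambda_a(u)\le x\},
\end{equation}
where $u$ is an integer and $\min\emptyset=\infty$. The ratio $\Lambda_a(u)$
compares the number of pairs of points in a flat with the dimension of the
subcode that the flat supports. Let
\[
g(\tau)=2\tau-\tau\log_2\tau+(\tau-1)\log_2(\tau-1),\qquad 1\le\tau\le2,
\]
with $0\log_20=0$. The next lemma is proved in Appendix~\ref{app_binomial}.

\begin{lemma}\label{lem_Lambda}
There are absolute constants $c_1,c_2>0$ such that, for all $a\ge1$:\\
1) $\Lambda_a(u)\ge c_13^a\sqrt a$ for every $u\ge a$, and
$\Lambda_a(\lceil4a/3\rceil)\le c_23^a\sqrt a$.\\
2) $|\log_2\Lambda_a(u)-a\,g(u/a)|\le\log_2(2a+1)$ for $a\le u\le2a$.\\
Moreover, $g$ decreases strictly from $2$ to $\log_23$ on $[1,4/3]$.
\end{lemma}

\subsection{Rainbow Codewords That No Interleaver Avoids}

\begin{lemma}[Converse]\label{lem_converse}
Let $1\le a\le s$ and $2^s=mL$. Every interleaver of $\cR_a(s)$ has
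$\omega\le W_a(2L)$.
\end{lemma}
\begin{IEEEproof}
Suppose that $u\ge a$ and $\Lambda_a(u)\le2L$. Since $k_a(u)<2^u$, we have
$2^u<\Lambda_a(u)\le2n$, so $u\le s$. Let $F$ be the image of a uniformly random
injective affine map $\F_2^u\to\F_2^s$. This map sends two distinct points to a
uniformly random pair of distinct points. Such a pair lies in one block with
probability $(m-1)/(n-1)\le1/L$. The expected number of unordered pairs of $F$
that lie in one block is therefore at most
\[
\binom{2^u}{2}\frac1L<\frac{4^u}{2L}\le k_a(u).
\]
Fix a flat $F$ with fewer than $k_a(u)$ such pairs, and mark one point of each
pair. The codewords supported on $F$ form a space of dimension at least
$k_a(u)$. Hence a non-zero one vanishes at all marked points. It is rainbow, and
its weight is at most $2^u$.
\end{IEEEproof}

The bound also holds for any linear code containing $\cR_a(s)$. One such code is
the extension of the primitive narrow-sense BCH code of designed distance
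$2^a-1$ \cite[Ch.~13]{MS}.

\subsection{Pairs of Positions That Catch All Light Codewords}
We first count light codewords. The argument is the majority-of-derivatives
method of~\cite{KLP}, with each derivative viewed as a function of fewer
variables as in~\cite{ASW}. We include a proof of the form that we need.

\begin{lemma}\label{lem_count}
For $u\ge4$, the number of words of $\cR_a(s)$ of weight at most $2^{u-4}$ is at
most $2^{(s+1)(su+k_a(u))}$.
\end{lemma}
\begin{IEEEproof}
Fix such a word $f$. Put $h=s+1$, and draw independent uniform linear maps
$\pi_1,\ldots,\pi_h:\F_2^s\to\F_2^u$. For a point $v$, the equality
\begin{equation}\label{eq_hash}
f(v)=(\pi_{i*}f)(\pi_i(v))
\end{equation}
holds unless $\pi_i(v')=\pi_i(v)$ for some $v'\in\supp f\setminus\{v\}$. It thus
fails with probability at most $2^{u-4}2^{-u}=1/16$. The probability that it
fails for at least $h/2$ indices $i$ is at most $2^h16^{-h/2}=2^{-h}$.

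There are only $2^{h-1}$ points $v$. Hence, for some choice of the maps,
\eqref{eq_hash} holds for a strict majority of the indices at every $v$. The
list $(\pi_i,\pi_{i*}f)_{i\le h}$ then determines $f$. Each map has $2^{su}$
possible values. By \eqref{eq_push}, each $\pi_{i*}f$ has at most $2^{k_a(u)}$
possible values.
\end{IEEEproof}

From now on, $K=2^{23}$. No attempt is made to optimize this constant.

\begin{lemma}[Random Pairs]\label{lem_pairs}
Let $a\ge1$, let $L\ge1$ be a power of two, and let $2^{b}\in\{2L,4L\}$. There
are $L$ disjoint pairs of points in $\F_2^{b}$ such that every non-zero word of
$\cR_a(b)$ of weight less than $W_a(KaL)/32$ contains one of the pairs in its
support.
\end{lemma}
\begin{IEEEproof}
If $L\ge4^a=\Lambda_a(a)$, then $W_a(KaL)=2^a$ and there are no such words. So
assume that $L\le4^a/2$, which gives $b\le2a+1$. Fix any $L$ disjoint pairs, and
move them by a uniformly random permutation of $\F_2^b$.

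Let $q_w$ be the probability that a given set of $w$ points contains none of the
moved pairs. It equals the probability that a uniformly random set of $w$ points
contains none of the fixed pairs, so it is non-increasing in $w$. Form a random
set by keeping each point independently with probability $p=w/2^{b+1}$. By
Markov's inequality, this set has at most $w$ points with probability at least
$1/2$. Conditioning on its size gives $q_w/2\le(1-p^2)^L$. Since $p\ge w/(8L)$,
\begin{equation}\label{eq_qw}
q_w\le2\exp\left(-\frac{w^2}{64L}\right).
\end{equation}

Each word in the statement has weight in $[2^j,2^{j+1}[$ for an integer $j$ with
$a\le j\le b$ and $2^{j+5}<W_a(KaL)$. Fix such a $j$, and put $u=j+5$ and
$k=k_a(u)$. By the definition of $W_a$, we have $4^u/k>KaL$. Therefore
\[
\frac{4^j}{64L}=\frac{4^u}{2^{16}L}>128\,ak.
\]
We also have $b+1\le4a$, $bu\le3a\cdot8a$, and $k\ge\binom{a+5}{5}\ge a^2$. By
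Lemma~\ref{lem_count}, the number of codewords in this weight range is at most
$2^{4a(24k+k)}=2^{100ak}$. By \eqref{eq_qw}, the expected number of them that
contain no pair is at most
\[
2^{100ak}\cdot2e^{-128ak}\le2^{1-28a}.
\]
There are at most $a+2$ values of $j$, and $(a+2)2^{1-28a}<1$. Some choice of
the pairs therefore works for all of them.
\end{IEEEproof}

\subsection{Infinite Diversity from Soft Decisions}
Let $D^*$ be the largest soft-decision diversity of $\cR_a(s)$ over all
interleavers with $L$ photons. By Theorem~\ref{thm_criterion}, it does not
depend on the choice of Gray labelings. The construction below draws its pairs
in a space of only $2L$ points and then lifts them. This is why the bounds do
not depend on the code length.

\begin{theorem}\label{thm_soft}
Consider the code RM$(s-a,s)$, $1\le a\le s$, of minimum distance $d=2^a$. Let
it be carried by $L$ Gray-labeled photons with $m=2^s/L\ge2$ bits each. Then
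\begin{equation}\label{eq_main}
\tfrac1{64}\,W_a(KaL)\ \le\ D^*\ \le\ \tfrac12\,W_a(2L).
\end{equation}
In particular, there are absolute constants $c,C>0$ for which the following
statements hold.\\
1) If $L\le c\,d^{\log_23}/\sqrt{\log_2d}$, some interleaver has infinite
diversity.\\
2) If $L\ge C\,d^{\log_23}\sqrt{\log_2d}$, every interleaver has diversity at
most $d^{4/3}$.\\
3) If $L\ge d^2/2$, every interleaver has diversity exactly $d/2$.\\
Statements 2) and 3) also hold for $m=1$.
\end{theorem}
\begin{IEEEproof}
The upper bound in \eqref{eq_main} follows from Lemma~\ref{lem_converse} and
Theorem~\ref{thm_criterion}, for every $m\ge1$.

For the lower bound, apply Lemma~\ref{lem_pairs} with $2^b=2L$. Its pairs
partition $\F_2^b$, and $b\le s$ because $m\ge2$. Let $\pi:\F_2^s\to\F_2^b$ be
the projection onto the first $b$ coordinates. Take as blocks the preimages of
the $L$ pairs. Each has $2\cdot2^{s-b}=m$ points.

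Let $f$ be a non-zero rainbow codeword. Every fiber of $\pi$ lies in one block,
so $\pi$ is injective on $\supp f$. Hence $\pi_*f$ has the same weight as $f$.
It belongs to $\cR_a(b)$ by \eqref{eq_push}, and its support contains none of
the pairs because $f$ is rainbow. Its weight is therefore at least
$W_a(KaL)/32$. Theorem~\ref{thm_criterion} now gives \eqref{eq_main}.

Choose $c=c_1/(2K)$ and $C=c_2/2$. In case 1), we have $KaL<c_13^a\sqrt a$, so
$W_a(KaL)=\infty$ by Lemma~\ref{lem_Lambda}. In case 2), the same lemma gives
$W_a(2L)\le2^{\lceil4a/3\rceil}\le2d^{4/3}$. In case 3), we have
$\Lambda_a(a)=d^2\le2L$, so $d\le\omega\le W_a(2L)=d$.
\end{IEEEproof}

The two sides of \eqref{eq_main} also agree in the exponent when the diversity
is finite.

\begin{corollary}\label{cor_curve}
Consider a sequence of RM codes as in Theorem~\ref{thm_soft}, with $d\to\infty$,
$m\ge2$, and $L=d^{\lambda+o(1)}$. If $\lambda<\log_23$, then $D^*=\infty$ for
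all large $d$. If $\log_23<\lambda\le2$, then
\[
D^*=d^{\,\tau+o(1)},
\]
where $\tau=\tau(\lambda)$ is the unique solution of $g(\tau)=\lambda$ in
$[1,4/3[$.
\end{corollary}
\begin{IEEEproof}
The first claim follows from statement 1) of Theorem~\ref{thm_soft}. For the
second, let $x=d^{\lambda+o(1)}$ and fix $0<\varepsilon<4/3-\tau$. By
Lemma~\ref{lem_Lambda}, for large $a$, we have $\Lambda_a(u)>x$ whenever
$a\le u\le(\tau-\varepsilon)a$, and $\Lambda_a(u)<x$ at
$u=\lceil(\tau+\varepsilon)a\rceil$. Thus $W_a(x)=d^{\tau+o(1)}$. Apply this in
\eqref{eq_main} with $x=2L$ and $x=KaL$.
\end{IEEEproof}

The threshold is thus not set by the minimum-weight codewords. For every
$\lambda<2$, an interleaver can keep all of them from being rainbow. As
$\lambda$ decreases to $\log_23$, the lightest rainbow codewords of the best
interleaver have weight $d^{4/3+o(1)}$.

\subsection{Infinite Diversity from Hard Decisions}
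A hard-decision decoder cannot outperform the soft MAP decoder, so statement 2)
of Theorem~\ref{thm_soft} limits it as well. We now show that it can reach the
same exponent. This should be compared with the condition
$L\le\lfloor(d-1)/2\rfloor$ for bounded-distance decoding \cite[Thm.~1]{ALB}.
The decoder below measures distances between bins, rather than Hamming distances
between labels.

\begin{theorem}\label{thm_hard}
Consider RM$(s-a,s)$, $2\le a\le s$, carried by $L$ photons with $m\ge4$ bits
each and labeled by the reflected Gray code. Let $c$ be the constant chosen in
Theorem~\ref{thm_soft}. If $L\le\tfrac c3\,d^{\log_23}/\sqrt{\log_2d}$, then
some interleaver and some hard-decision decoder achieve
$P_{ew}=\cO(e^{-\gamma/4})$.
\end{theorem}
\begin{IEEEproof}
In the reflected Gray code, all steps $i\to i+1$ with $i$ even flip the same
bit, which we call the fast bit. Of two consecutive steps, one flips the fast
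bit. So the labels of two bins at distance at most $2$ differ in at most one bit
other than the fast bit.

The hypothesis gives $L\le c\,3^{a-1}/\sqrt{a-1}$, hence
$W_{a-1}(K(a-1)L)=\infty$. Apply Lemma~\ref{lem_pairs} with $a-1$ in place of
$a$ and with $2^b=4L$. We obtain $L$ disjoint pairs such that the support of
every non-zero word of $\cR_{a-1}(b)$ contains a pair. Add two of the $2L$
remaining points to each pair, so as to partition $\F_2^b$ into quadruples
$Q_1,\ldots,Q_L$. Let $z_\ell$ be one of the two points added to form $Q_\ell$.

Since $m\ge4$, we have $b\le s$. Let $\pi:\F_2^s\to\F_2^b$ be the coordinate
projection. Take $B_\ell=\pi^{-1}(Q_\ell)$, and assign the fast bit of photon
$\ell$ to a position $e_\ell\in\pi^{-1}(z_\ell)$.

Suppose that two rivals satisfy $|x_\ell-x'_\ell|\le2$ for all $\ell$. Their
words differ by a codeword $f\ne0$ with at most one non-zero bit in each
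$B_\ell\setminus\{e_\ell\}$. Thus $\pi(\supp f)$ contains no pair, and each
fiber of $\pi$ holds at most two points of $\supp f$. Pick a fiber that meets
$\supp f$. Pick an affine function $A:\F_2^s\to\F_2$ that equals $1$ at exactly
one of the support points in that fiber. The product $Af$ lies in
$\cR_{a-1}(s)$, because $\deg(AP)<a$ whenever $\deg P<a-1$. Hence $\pi_*(Af)$ is
a non-zero word of $\cR_{a-1}(b)$. Its support lies in $\pi(\supp f)$ and so
contains no pair, a contradiction.

Consequently, at most one bin vector $x$ has Alice's syndrome and satisfies
$|x_\ell-\hY_\ell|\le1$ for all $\ell$. Bob outputs this vector if it exists. He
fails only if $|\hX_\ell-\hY_\ell|\ge2$ for some $\ell$. That requires
$|Z_1-Z_2|>1$ for this photon, an event of probability $\cO(e^{-\gamma/4})$.
\end{IEEEproof}

%%--------------------------------------------------------------
\section{Examples of Codes and Their Diversity\label{sec_examples}}
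Decoding is soft throughout this section.

\subsection{Reed--Muller Codes on Frames of Four Bins}
Take $m=2$ and the codes RM$(r,s)$ with $s\to\infty$ and $r/s\to\rho$. Then
$L=n/2$ and $d=n^{1-\rho+o(1)}$. By Theorem~\ref{thm_soft}, for large $s$, some
interleaver gives infinite diversity if
\[
\rho<1-\log_32=0.369\ldots,
\]
and none does if $\rho>1-\log_32$. The condition $L<d$ covers only $r=0$.

\subsection{Self-Dual Reed--Muller Codes with and without Gray Labels}
The self-dual code RM$(a-1,2a-1)$ has rate $1/2$ and $d=\sqrt{2n}$. The rate
bound $R_c\le1-1/m$ of \cite[Cor.~3]{ALB} is met already at $m=2$, while the
condition $L<d$ asks for $m>\sqrt{n/2}$. Let $m^*$ be the least number of bits
per photon for which some interleaver gives infinite diversity with Gray labels.
Since $d^{\log_23}=(2n)^{(\log_23)/2}$, Theorem~\ref{thm_soft} yields
\[
m^*=\Omega\!\left(\frac{n^{\eta}}{\sqrt{\log n}}\right),\qquad
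m^*=\cO\!\left(n^{\eta}\sqrt{\log n}\right),\qquad
\eta=1-\tfrac12\log_23=0.2075\ldots
\]
This polynomial growth is caused by the Gray labels. Without them, the next
proposition shows that any divisor $m\ge2\log_2n+4$ of $n$ is sufficient.

\begin{proposition}\label{prop_nongray}
Let $\cC$ be a binary linear code of length $n=mL$ and rate $R_c$, whose
permutation automorphisms act transitively on the positions. If
$m(1-R_c)\ge\log_2n+2$, then for every interleaver there are bijective
labelings, one for each photon and not necessarily Gray, that give infinite
diversity.
\end{proposition}
\begin{IEEEproof}
Let $S$ be a set of positions and let $I$ be an information set. A codeword
supported on $S$ is determined by its values on $S\cap I$. Averaged over the
images of $I$ under all automorphisms, $|S\cap I|$ equals $R_c|S|$. So at most
$2^{R_c|S|}$ codewords are supported on $S$.

Fix a Gray labeling $G$, and draw independent uniform invertible $m\times m$
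binary matrices $T_1,\ldots,T_L$. Give bin $i$ of photon $\ell$ the label
$T_\ell G(i)$. Let $T$ be the linear map that acts as $T_\ell$ on block
$B_\ell$. The rivals of this scheme are those of the Gray-labeled code
$T^{-1}\cC$. By Theorem~\ref{thm_criterion}, it suffices that $Tf\notin\cC$ for
every non-zero rainbow word $f$.

There are $\binom Lwm^w$ rainbow words $f$ of weight $w$. For each of them, $Tf$
is uniform over $(2^m-1)^w$ words supported on $w$ given blocks. So
$\pr(Tf\in\cC)\le\theta^w$, where
\[
\theta=\frac{2^{R_cm}}{2^m-1}\le2^{1-m(1-R_c)}\le\frac1{2n}.
\]
The sum of these probabilities is at most $(1+m\theta)^L-1\le e^{1/2}-1<1$.
\end{IEEEproof}

\subsection{Extended Hamming Codes and RM$(2,4)$}
For $a=2$ the threshold can be found exactly, and interleaving gains nothing
over the condition $L<d$.

\begin{proposition}\label{prop_hamming}
If RM$(s-2,s)$ is carried by $L\ge4$ Gray-labeled photons, then every
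interleaver has diversity exactly $2$.
\end{proposition}
\begin{IEEEproof}
Since $L$ is a power of two, we can merge the blocks into four classes
$S_1,\ldots,S_4$ of size $n/4$. Let $v_i$ be independent and uniform on $S_i$,
and let $\mu_i(\xi)$ be the mean of $(-1)^{\xi\cdot v_i}$ for $\xi\in\F_2^s$.
Fourier inversion gives
\[
n\,\pr(v_1+v_2+v_3+v_4=0)=1+\sum_{\xi\ne0}\prod_{i=1}^4\mu_i(\xi).
\]
For $\xi\ne0$ we have $\sum_i\mu_i(\xi)=0$. By Parseval's identity,
$\sum_{\xi\ne0}\mu_i(\xi)^2=3$ for each $i$.

If a product in the sum is negative, then three of its factors share a sign. The
absolute value $y\le1$ of the fourth is the sum of their absolute values. By the
inequality of arithmetic and geometric means, the product is at least
$-y^4/27\ge-\frac1{27}\sum_i\mu_i(\xi)^2$. The right-hand side above is
therefore at least $1-12/27>0$. So there are four points in distinct blocks that
sum to zero. They support a codeword, and $\omega=4$.
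\end{IEEEproof}

In particular, RM$(2,4)$ at $m=4$ has diversity $2$ under every permutation of
its positions. This includes the MFD-deficient permutation of
\cite[Sec.~VI-D]{ALB}.

\subsection{The Binary $[24,12,8]$ Golay Code}
In \cite[Sec.~VI-A]{ALB}, the Golay code is generated by
$g_0(x)=x^{11}+x^{10}+x^6+x^5+x^4+x^2+1$ and extended by a parity bit in
position $23$. Infinite diversity is reported at $m=3$. However,
\[
(x+x^5+x^6+x^7+x^8)\,g_0(x)=x+x^3+x^7+x^{10}+x^{14}+x^{15}+x^{19}.
\]
The extended word has support $\{1,3,7,10,14,15,19,23\}$, with one position in
each triple $\{3\ell,3\ell+1,3\ell+2\}$. When the photons carry these
consecutive triples, Theorem~\ref{thm_criterion} gives $D=4$. This statement
concerns the limit $\gamma\to\infty$, and does not exclude a steeper slope over
a finite range of SNR.

%%--------------------------------------------------------------
\section{Conclusions\label{sec_conclusion}}
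With Gray labels, the soft-decision diversity of a binary linear code in TE-QKD
is half its rainbow distance. For Reed--Muller codes with at least two bits per
photon, the best interleaver extends infinite diversity from $L<d$ to
$L=d^{\log_23+o(1)}$ photons, and this exponent cannot be improved. Hard
decisions attain the same exponent when $m\ge4$ and the labels are the reflected
Gray code.

A factor $\cO(\log d)$ remains between the two bounds on the threshold. It comes
from the factor $s+1$ in Lemma~\ref{lem_count}. The constants in the
construction are large, so it is a result about long codes. We leave open
whether the exponent $\log_23$ can be attained with explicit interleavers and
efficient decoders.

%%--------------------------------------------------------------
\appendices
\section{Overlap Integrals for One Photon\label{app_overlap}}
We prove Lemma~\ref{lem_overlap}. Let $\varphi_\sigma$ be the
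$\mathcal N(0,\sigma^2)$ density. Let $\kappa$ be the probability that both
observations fall in the frame, so $\kappa\to1$ as $\sigma\to0$. Then
\begin{equation}\label{eq_pi}
p_i(y)=\frac1{N\kappa}\int_0^N\!\!\int_i^{i+1}
\varphi_\sigma(x-u)\,\varphi_\sigma(y-u)\,dx\,du .
\end{equation}
We have $\alpha_{ij}\le\beta_{ij}$, and
$\alpha_{ii}=\beta_{ii}=\pr(\hX=i)\to1/N$.

Let $\delta_i(y)$ be the distance from $y$ to $[i,i+1]$. If the integral over
$u$ is extended to the whole line, the double integral becomes the probability
that an $\mathcal N(y,2\sigma^2)$ variable falls in $[i,i+1]$. This probability
is at most $e^{-\gamma\delta_i(y)^2/4}$. Hence
\[
\beta_{ij}\le\frac1{N\kappa}\int_0^N
e^{-\gamma(\delta_i(y)^2+\delta_j(y)^2)/8}\,dy.
\]
If $|i-j|\ge2$, then $\delta_i+\delta_j\ge1$. So $\delta_i^2+\delta_j^2\ge1/2$
and $\beta_{ij}=\cO(e^{-\gamma/16})$. If $j=i+1$, then
$\delta_i^2+\delta_j^2\ge(y-j)^2$ and $\beta_{ij}=\cO(\gamma^{-1/2})$.

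For the matching lower bound, let $j=i+1$, $\sigma\le1/2$, and $|y-j|\le\sigma$.
In \eqref{eq_pi}, keep only the points with $|u-j|\le\sigma$ and
$|x-j|\le\sigma$. For either bin, this region has area $2\sigma^2$. On it, both
Gaussian factors are at least $e^{-2}/(\sigma\sqrt{2\pi})$. Thus $p_i(y)$ and
$p_j(y)$ are both at least $e^{-4}/(\pi N)$, and $\alpha_{ij}=\Omega(\sigma)$.

\section{Binomial Estimates\label{app_binomial}}
We prove Lemma~\ref{lem_Lambda}. Let $b_u(i)=\binom ui3^i/4^u$ be the binomial
distribution with $u$ trials and success probability $3/4$. Then
\[
\frac1{\Lambda_a(u)}=\sum_{i=a}^u3^{-i}\,b_u(i).
\]
By Stirling's formula, $b_u(i)=\cO(u^{-1/2})$ uniformly in $i$. Also
$b_u(i)=\Omega(u^{-1/2})$ when $0\le i\le u$ and $|i-3u/4|\le1$. The first
estimate, with $u\ge a$, gives $1/\Lambda_a(u)=\cO(3^{-a}a^{-1/2})$. For
$u=\lceil4a/3\rceil\le2a$, the second estimate applies to the term $i=a$ and
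gives $1/\Lambda_a(u)=\Omega(3^{-a}a^{-1/2})$. This proves 1).

Let $H_2$ be the binary entropy function. For $a\le u\le2a$, the standard
entropy bounds on binomial coefficients and tails give
\[
\frac{2^{uH_2(a/u)}}{u+1}\le\binom ua\le k_a(u)\le2^{uH_2(a/u)}.
\]
Since $2u-uH_2(a/u)=a\,g(u/a)$, this proves 2). Finally,
$g'(\tau)=2-\log_2\frac{\tau}{\tau-1}$ is negative for $1<\tau<4/3$, and direct
substitution gives $g(1)=2$ and $g(4/3)=\log_23$.

%%--------------------------------------------------------------
\end{document}
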